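# Profitable Free Information with Many States

Claude

*Autonomous unpublished manuscript*

**Abstract** In the freemium model of Milchtaich (2026), a seller may release a free signal before selling another signal to a buyer whose utility is a bounded function of the posterior. With two states, free information is unprofitable at every prior exactly when the utility is concave, or is convex in the interior. This paper gives a necessary and sufficient condition for every finite number of states and every bounded utility function. The condition involves a finite-dimensional concave maximization.

Under a boundary regularity assumption, the condition has a closed form. Free information is never profitable if and only if the states can be partitioned so that the utility is concave within each cell and the value of learning the cell is a concave function of the prior. The assumption holds for all utility functions that are continuously differentiable on the closed simplex, and for upper semicontinuous piecewise smooth ones in general position. It cannot be dropped.

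As a consequence, "concave or convex" remains the exact condition for quadratic utility, and for analytic functions of $k$ expectations in general position when there are at least $2k$ states. The bound $2k$ is sharp for every $k\ge2$.

# 1 Introduction

A seller of information can sometimes create demand by giving information away. A free report may move the buyer to a belief at which a second report is worth more. Milchtaich (2026) asks for which utility functions of the *information buyer* (IB) there is a prior at which the *information seller* (IS) gains in this way. His main theorem answers the question for two states. With more states it gives a necessary condition and a different sufficient one. The following example lies between the two.

**Example 1** A tract of land contains oil, contains gas, or is dry. All survey results are public. The company that holds the tract benefits from its rivals' doubts about whether it is dry, and suffers from not knowing whether to prepare for oil or for gas. Its utility at the posterior $\mu$ is

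$$u(\mu)=\mu(\text{dry})\big(1-\mu(\text{dry})\big)-\mu(\text{oil})\,\mu(\text{gas}).$$

The first term is concave, so no signal raises its expectation. One signal preserves that term and eliminates the second. It names the deposit if there is one, and if the tract is dry it says "Oil" or "Gas" at odds $\mu(\text{oil}):\mu(\text{gas})$. The most a surveyor can charge is therefore $\mu(\text{oil})\mu(\text{gas})$, which is $1/9$ at the uniform prior. By first disclosing for free whether the tract is dry, the surveyor earns $(2/3)(1/4)=1/6$.

The two-state theorem does not detect this gain, since $u$ is concave or convex on each edge of the simplex. The results below detect it without any optimization. The utility is concave on the oil–dry and dry–gas edges but not on the oil–gas edge. For a smooth utility function, such a failure of transitivity always implies a gain at some prior.

The general answer, for utility functions that are regular at the boundary of the simplex, is the following. There is no gain at any prior if and only if, for some partition $\mathcal P$ of the states, $u$ is concave on the beliefs concentrated in any one cell and

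$$u(\mu)-\sum_{B\in\mathcal P}\mu(B)\,u\big(\mu(\cdot\mid B)\big)$$

is convex. The partition with one cell gives the concave functions, and the partition into singletons gives the convex ones. A two-element set has no other partitions, which explains the form of the two-state theorem.

Section 2 recalls the model, Section 3 discusses earlier work, and Section 4 collects the tools.

Section 5 contains the characterizations. Theorem 1 covers every bounded utility function. Theorem 2, the main result, is the partition criterion for regular ones.

Section 6 identifies classes in which only the two extreme partitions matter. They include quadratic utility and the revenue from generic second-price auctions. Theorem 3 adds analytic functions of $k$ expectations in general position with at least $2k$ states.

Section 7 treats continuously differentiable functions of finitely many moments, with an interval of states and finitely supported priors.

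The appendices show that every partition is needed in Theorem 2 and that the theorem fails without regularity.

# 2 Model

The set of states $\Omega$ is finite, and the IB has a bounded utility function $u:\Delta(\Omega)\to\mathbb R$. The parties share a prior $\mu_0$. The IS can commit to any signaling scheme with finitely many signals. He first sends a free signal, which the IB cannot ignore. He then sells a second signal at a price equal to the IB's expected gain from it.

Let $\operatorname{cav}u$ be the smallest concave function that is everywhere at least $u$. The supremum of the revenue from the paid signal, as a function of the belief at the time of sale, is

$$v=\operatorname{cav}u-u.$$

The supremum of the gain from the free signal is $(\operatorname{cav}v-v)(\mu_0)$ (Milchtaich 2026, Propositions 1 and 2). Call $u$ *immune* if this gain is zero at every prior. Thus, $u$ is immune if and only if $v$ is concave.

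For nonempty $S\subseteq\Omega$, the simplex $\Delta(S)$ is viewed as a face of $\Delta(\Omega)$, and $\operatorname{int}\Delta(S)$ consists of the beliefs with support exactly $S$. The vertices are denoted $\delta_\omega$. A function on $\Delta(\Omega)$ is *smooth* if it has a continuously differentiable extension to a neighborhood of the closed simplex.

# 3 Related literature

The closest work is Milchtaich (2026). His Theorem 1 shows that $u$ is immune if it is concave, or convex away from the vertices, and that the converse holds with two states. It also shows that a function with an interior discontinuity is not immune. His Theorem 2 extends the two-state characterization to bounded functions of a single expectation. He reports that Lee (2026) independently obtained the revenue formulas and the immunity of concave and convex functions.

Two elements of Milchtaich's paper are built on here. His two-state proof uses the fact that a nonnegative concave function with an interior zero vanishes identically, which reappears in Lemma 1. His Appendix B constructs three-state immune functions that are neither concave nor convex. In them, the optimal paid signal tells whether one particular state has occurred. Theorem 2 shows that, under regularity, every immune function has a structure of this kind.

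Concave envelopes entered the study of information through Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). Computing an envelope by a convex program over finitely many convex sets that generate it is a known technique in global optimization (Khajavirad and Sahinidis 2013). Theorem 1 shows that immunity forces such a representation, with faces of the simplex as the sets.

Dworczak and Martini (2019) characterize the objectives that admit an optimal monotone partitional signal for every continuous prior, when only the posterior mean matters. Their partition may vary with the prior, whereas the one obtained here does not. Alkoby et al. (2017) study free information in auctions, with a seller who is restricted to deterministic signals.

# 4 Signals and pools

It is convenient to use unnormalized beliefs. Let $X_S$ be the cone of nonnegative vectors in $\mathbb R^\Omega$ with support contained in $S$, and let $|x|$ be the sum of the coordinates of $x$. Every function $h$ on $\Delta(S)$ is extended to $X_S$ by

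$$h(x)=|x|\,h(x/|x|),\qquad h(0)=0.$$

Concavity on $\Delta(S)$ is then equivalent to concavity on $X_S$, and also to superadditivity, $h(x+y)\ge h(x)+h(y)$.

Multiplying each posterior by its probability turns a signaling scheme into a finite decomposition of the prior. Hence

$$\operatorname{cav}u(x)=\sup\Big\{\sum_r u(x^r)\ \Big|\ x^r\in X_\Omega,\ \sum_r x^r=x\Big\}. \tag{1}$$

By Carathéodory's theorem, $|\Omega|+1$ terms suffice.

Call a nonempty set $S\subseteq\Omega$ a *pool* if $u$ is concave on $\Delta(S)$. All terms in a decomposition of $x\in X_S$ lie in $X_S$, so $S$ is a pool if and only if $v=0$ on $X_S$. In words, an IB who knows that the state is in a pool will pay nothing to learn more. Singletons are pools, and so are nonempty subsets of pools.

For a family $\mathcal K$ of nonempty sets that covers $\Omega$, define

$$u^{\mathcal K}(x)=\sup\Big\{\sum_{S\in\mathcal K}u(x^S)\ \Big|\ x^S\in X_S,\ \sum_{S\in\mathcal K}x^S=x\Big\}. \tag{2}$$

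This function is at most $\operatorname{cav}u$ and agrees with $u$ at the vertices. If all members of $\mathcal K$ are pools, adding decompositions term by term shows that it is concave. For a partition $\mathcal P$ there is only one decomposition, and

$$u^{\mathcal P}(\mu)=\sum_{B\in\mathcal P:\ \mu(B)>0}\mu(B)\,u\big(\mu(\cdot\mid B)\big)$$

is the expected utility from learning the cell.

**Lemma 1** Let $h$ be nonnegative and concave on $\Delta(T)$, and let $z$ be a nonnegative vector with nonempty support $S\subseteq T$.

(i) If $h(z)=0$, then $h=0$ on $X_S$.

(ii) For $j\in T\setminus S$,

$$\lim_{t\downarrow0}\frac{h(z+t\delta_j)}{t}=\sup_{y\in X_S}h(y+\delta_j)\in[0,\infty].$$

In particular, the limit depends on $z$ only through its support.

*Proof.* Being nonnegative and superadditive, $h$ is nondecreasing in each coordinate. Any $y\in X_S$ satisfies $y\le z/t$ for all small $t>0$. Therefore $h(y)\le h(z)/t$, which gives (i). Also, $h(y+\delta_j)\le h(z/t+\delta_j)=h(z+t\delta_j)/t$. Since $z/t$ itself belongs to $X_S$, this gives (ii). ■

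**Lemma 2** Suppose that $w$ is concave, is at most $\operatorname{cav}u$, and agrees with $u$ at the vertices. If $u-w$ is convex, then $w=\operatorname{cav}u$ and $u$ is immune.

*Proof.* A convex function that vanishes at the vertices is nonpositive. So $w\ge u$, and hence $w=\operatorname{cav}u$. Then $v=w-u$ is concave. ■

One fact from convex analysis is needed. A bounded concave function on the relative interior of a polytope has a unique continuous extension to the polytope, and the extension is concave (Gale et al. 1968; Rockafellar 1970, Theorem 10.3).

For any function $h$, write $h_T$ for the continuous extension to $\Delta(T)$ of its restriction to $\operatorname{int}\Delta(T)$, if this extension exists. If $h$ is bounded and concave on all of $\Delta(T)$, approaching a boundary point along a segment from the interior gives

$$h_T\ge h\quad\text{on }\Delta(T). \tag{3}$$

# 5 When does free information pay?

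## 5.1 Arbitrary utility

The first result says that an immune buyer is always sold a signal that places the state in a pool, and that this property leads to an exact test. If $u$ jumps at the boundary, the IS may want to approach a face without reaching it, so limits of $u$ must be allowed for.

Suppose that $u_T$ exists for every nonempty $T$. A pair $(S,T)$ with $\emptyset\ne S\subseteq T$ is *admissible* if, on $\Delta(S)$, the function $u_T$ is concave and at least $u$. Define

$$\hat u(x)=\max\Big\{\sum_{(S,T)}u_T(x^{S,T})\ \Big|\ x^{S,T}\in X_S,\ \sum_{(S,T)}x^{S,T}=x\Big\}, \tag{4}$$

where the sums run over the admissible pairs with $T\subseteq\operatorname{supp}x$. This is the maximum of a continuous concave function over a polytope. The polytope is nonempty because every pair $(\{\omega\},\{\omega\})$ is admissible.

**Theorem 1** A bounded utility function $u$ is immune if and only if

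I. $u_T$ exists for every nonempty $T\subseteq\Omega$, and

II. $u-\hat u$ is convex.

An upper semicontinuous $u$ is immune if and only if $u-u^{\mathcal K}$ is convex, where $\mathcal K$ is the family of maximal pools. In that case, $\operatorname{cav}u=u^{\mathcal K}$.

*Proof.* Write $w=\operatorname{cav}u$, and suppose first that I holds. Adding decompositions term by term shows that $\hat u$ is superadditive, hence concave. It agrees with $u$ at the vertices.

To see that $\hat u\le w$, let $x\neq0$ have support $R$. For $T\subseteq R$, (3) gives $u\le w\le w_R$ on $\operatorname{int}\Delta(T)$. By continuity, $u_T\le w_R$ on $\Delta(T)$. The superadditivity of $w_R$ now gives $\hat u(x)\le w_R(x)=w(x)$. By Lemma 2, conditions I and II therefore imply immunity.

Conversely, suppose that $v$ is concave. Then I holds, with $u_T=w_T-v_T$. To obtain II, it suffices to prove that $w\le\hat u$, since then $u-\hat u=-v$.

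Fix $x\ne0$. Choose decompositions $x=\sum_r x^{r,n}$, each with at most $|\Omega|+1$ terms, all nonzero, such that $\sum_r u(x^{r,n})\to w(x)$ as $n\to\infty$. Passing to a subsequence, we may assume that the number of terms is constant, that the support $T_r$ of $x^{r,n}$ does not depend on $n$, and that $x^{r,n}\to x^r$. Each $T_r$ is contained in $\operatorname{supp}x$. By the superadditivity of $w$,

$$0\le\sum_r v(x^{r,n})\le w(x)-\sum_r u(x^{r,n})\longrightarrow0.$$

It follows that $v_{T_r}(x^r)=0$ for every $r$, and that

$$w(x)=\sum_r u_{T_r}(x^r). \tag{5}$$

Discard the terms with $x^r=0$, and let $S_r=\operatorname{supp}x^r\subseteq T_r$ for the others. By Lemma 1(i), $v_{T_r}=0$ on $\Delta(S_r)$. On that face, $u_{T_r}$ thus coincides with the concave function $w_{T_r}$, which by (3) is at least $u$. So $(S_r,T_r)$ is admissible. Merging terms that have the same pair does not decrease the sum in (5). Hence $w(x)\le\hat u(x)$.

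In the second assertion, sufficiency follows from Lemma 2. For necessity, let $u$ be immune and upper semicontinuous. Then $u_T\le u$ on $\Delta(T)$. For an admissible pair $(S,T)$, this means that $u_T=u$ on $\Delta(S)$, so $S$ is a pool. Assign each term in (4) to a maximal pool containing its set $S$, and merge the terms assigned to the same pool. This gives $w=\hat u\le u^{\mathcal K}\le w$, and so $u-u^{\mathcal K}=-v$ is convex. ■

Condition I strengthens the known requirement of continuity in the interior. The two-state dichotomy can be read from II. If $|\Omega|=2$ and $u$ is not concave, then $(\Omega,\Omega)$ is not admissible. The function $\hat u$ is then linear in the interior, so II makes $u$ convex there.

## 5.2 Regular utility

In general, the maximal pools of an immune function may overlap in any pattern (Appendix B). This section shows that overlap is impossible when $u$ behaves well at the boundary. The maximization in (2) then disappears.

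For $z\neq0$ and a state $j$ outside the support of $z$, let

$$D_ju(z)=\limsup_{t\downarrow0}\frac{u(z+t\delta_j)-u(z)}{t}.$$

This is the marginal effect of giving some weight to a state that was considered impossible. It is unchanged when $z$ is multiplied by a positive number.

Call $u$ *regular* if it is upper semicontinuous and, for every $S$ with $|S|\ge2$ and every $j\notin S$,

$$\sup_{\mu\in\Delta(S)}D_ju(\mu)=\sup_{\mu\in\operatorname{int}\Delta(S)}D_ju(\mu)<\infty. \tag{6}$$

Smooth functions are regular, since $D_ju$ is then continuous. Section 5.3 gives regular classes with kinks and jumps.

Write $i\sim j$ if $u$ is concave on the segment between $\delta_i$ and $\delta_j$.

**Theorem 2** For a regular utility function $u$, the following conditions are equivalent:

*a.* The function $u$ is immune.

*b.* There is a partition $\mathcal P$ of $\Omega$ such that

- I. $u$ is concave on $\Delta(B)$ for every $B\in\mathcal P$, and
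- II. $u-u^{\mathcal P}$ is convex.

*c.* The relation $\sim$ is an equivalence relation, and the partition into its classes satisfies I and II.

For any $\mathcal P$ as in *b*, $\operatorname{cav}u=u^{\mathcal P}$: revealing the cell is an optimal paid signal at every prior. This assertion and the implication *b* ⟹ *a* do not require regularity.

*Proof.* The implication *c* ⟹ *b* is trivial. Lemma 2, with $w=u^{\mathcal P}$, gives *b* ⟹ *a* and the equality $\operatorname{cav}u=u^{\mathcal P}$.

(*a* ⟹ *c*) Suppose that $v$ is concave. The main step is the following claim.

> If $S$ is a pool, $j\notin S$, and $j\sim i$ for some $i\in S$, then $T=S\cup\{j\}$ is a pool.

The claim is trivial for $|S|=1$, so let $|S|\ge2$ and let $\sigma$ be the common value of the suprema in (6). Since $u$ is superadditive on $X_{\{i,j\}}$,

$$\sigma\ge D_ju(\delta_i)\ge u(\delta_j). \tag{7}$$

In particular, $\sigma$ is finite. Define a function $m$ on $X_T$ by

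$$m(z+t\delta_j)=u(z)+\sigma t,\qquad z\in X_S,\ t\ge0.$$

It is superadditive because $S$ is a pool.

We show that $u(y)\le m(y)$ for every $y=z+t\delta_j\in X_T$ whose support is a pool. For $t=0$ this is an equality, and for $z=0$ it follows from (7). In the remaining case, $s\mapsto u(z+s\delta_j)$ is concave on $[0,t]$, and so

$$u(y)-u(z)\le t\,D_ju(z)\le\sigma t.$$

By Theorem 1, the supremum in (1) can be restricted to decompositions whose nonzero terms have pools as supports. The superadditivity of $m$ therefore gives $\operatorname{cav}u\le m$ on $X_T$. Since $\operatorname{cav}u=u+v$, this can be written as

$$\frac{u(z+t\delta_j)-u(z)}{t}\le\sigma-\frac{v(z+t\delta_j)}{t},\qquad z\in X_S,\ t>0.$$

Let $c=\sup_{y\in X_S}v(y+\delta_j)\in[0,\infty]$. Letting $t\downarrow0$ and using Lemma 1(ii), we get

$$D_ju(z)\le\sigma-c\quad\text{for every }z\in\operatorname{int}\Delta(S).$$

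By (6), the supremum of the left-hand side is $\sigma$. Hence $c=0$. So $v$ vanishes at a point with support $T$, and by Lemma 1(i) it vanishes on $X_T$. This proves the claim.

Now let $B$ be a maximal pool and $i\in B$. Every $j\in B$ satisfies $j\sim i$, and by the claim no other state does. Thus $B=\{j\mid j\sim i\}$. It follows that the maximal pools form a partition and that $\sim$ is the corresponding equivalence relation. Condition I holds by the definition of a pool, and II holds by Theorem 1. ■

Condition *c* requires neither an envelope nor a search over partitions. The candidate partition is read from the edges of the simplex, and what remains is to check the concavity or convexity of explicit functions.

**Corollary** Let $u$ be regular. Unless a single deterministic signaling scheme is an optimal paid signal at all priors, there is a prior at which the IS gains from free information.

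## 5.3 Kinks and jumps

Call $u$ *piecewise smooth in general position* if there are finitely many relatively open sets $O_r\subseteq\Delta(\Omega)$ and smooth functions $\psi_r$ with the following properties:

- $u=\psi_r$ on $O_r$.
- Every $\mu$ lies in some closure $\overline{O_r}$ for which $u(\mu)=\psi_r(\mu)$.
- $\overline{O_r}\cap\Delta(S)=\overline{O_r\cap\Delta(S)}$ for all $r$ and $S$.

The last property allows the boundaries between pieces to cross a face, but does not allow a piece merely to touch it.

**Proposition 1** A utility function is regular if it is (i) the minimum of finitely many smooth functions, or (ii) upper semicontinuous and piecewise smooth in general position.

*Proof.* (i) Here $D_ju(\mu)$ is the minimum of $D_j\psi(\mu)$ over the functions $\psi$ that attain the minimum at $\mu$. At nearby points, only these functions can attain it. So $D_ju$ is bounded and lower semicontinuous on $\Delta(S)$, which implies (6).

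(ii) Let $\mu\in\Delta(S)$ and $j\notin S$, and take $t_n\downarrow0$ along which the upper limit defining $D_ju(\mu)$ is attained. Along a subsequence, the beliefs $\nu_n=(\mu+t_n\delta_j)/(1+t_n)$ lie in one set $\overline{O_r}$ and satisfy $u(\nu_n)=\psi_r(\nu_n)$. Then $\mu\in\overline{O_r}$, and upper semicontinuity gives $u(\mu)\ge\psi_r(\mu)$. Consequently, $D_ju(\mu)\le D_j\psi_r(\mu)$. This proves that the suprema in (6) are less than $\infty$.

By general position and the openness of $O_r$, the belief $\mu$ is a limit of points of $O_r\cap\operatorname{int}\Delta(S)$. At these points, $D_ju=D_j\psi_r$. The continuity of $D_j\psi_r$ gives the equality in (6). ■

# 6 When concavity or convexity is necessary

Suppose that $\mathcal P$ satisfies conditions I and II of Theorem 2. Let $B\in\mathcal P$ and $j\notin B$. For $z\in X_B$, the equality $\operatorname{cav}u=u^{\mathcal P}$ gives

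$$u(z+t\delta_j)-u(z)=t\,u(\delta_j)-v(z+t\delta_j).$$

Therefore, by Lemma 1(ii),

$$D_ju\ \text{ is constant on }\operatorname{int}\Delta(B). \tag{8}$$

In many classes of regular functions, (8) forces $u$ to be linear on $\Delta(B)$. In such a class, an immune function must be concave or convex. Indeed, if $\mathcal P$ has one cell, then $u$ is concave. Otherwise (8) applies to every cell, so $u^{\mathcal P}$ is linear and II says that $u$ is convex. Conversely, concave and convex functions satisfy condition *b* and are therefore immune.

**Proposition 2** In each of the following cases, $u$ is immune if and only if it is concave or convex.

(i) $u$ is regular and invariant under all permutations of the states.

(ii) $u$ is a polynomial of degree at most two.

(iii) $u$ is as in Proposition 1(ii), the functions $\psi_r$ are linear, and any two of them are either identical or different at every vertex.

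*Proof.* Let $u$ be immune. In case (i), the relation $\sim$ holds for all pairs of distinct states or for none. By condition *c*, $u$ is accordingly concave or convex.

In the other two cases, let $B$ be a cell and $j\notin B$. It suffices to show that $u$ is linear on $\Delta(B)$.

In case (ii), $u(x)=Q(x)/|x|$ for a quadratic form $Q$, so $D_ju=\partial_jQ-u$ on $\Delta(B)$. Since $\partial_jQ$ is linear, (8) and continuity give the conclusion.

In case (iii), if $\overline{O_r}$ meets $\Delta(B)$, then $O_r$ meets $\operatorname{int}\Delta(B)$. At such a point, $D_ju=\psi_r(\delta_j)$. By (8), all these functions $\psi_r$ agree at $\delta_j$, and hence are identical. So $u$ coincides with one linear function on $\Delta(B)$. ■

Part (ii) does not extend to degree three (Appendix A).

**Example 2** *Second-price auction.* As in Alkoby et al. (2017), the IB is an auctioneer whose information is shared with the bidders. Here the IS may use any signaling scheme. There are finitely many bidder types, drawn from a fixed distribution independently of the state. Type $t$ has a vector of valuations $V_t\in\mathbb R_+^\Omega$ and bids $V_t\cdot\mu$. The utility $u(\mu)$ is the expected second-highest bid, a continuous function.

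On the open set $O_\pi$ where the types' bids have a given strict order $\pi$, we have $u(\mu)=\sum_t c_t^\pi\,V_t\cdot\mu$, with weights $c^\pi$ that do not depend on the valuations. For almost all valuations, different weight vectors give different values at every vertex.

General position also holds for almost all valuations. Let the bids at a belief $\mu$ with support $S$ be weakly ordered according to $\pi$. Form the matrix whose rows are the differences $V_t-V_{t'}$, restricted to $S$, between consecutive tied types. Outside a null set of valuations, each of the finitely many matrices that can arise in this way has full rank. Since the matrix annihilates $\mu$, its rank is less than $|S|$, so its rows are independent. An arbitrarily small change of $\mu$ within $\Delta(S)$ therefore breaks all the ties according to $\pi$.

Thus Proposition 2(iii) applies. For almost all valuations, the IS gains from free information at some prior exactly when the auction revenue is neither concave nor convex in the posterior.

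## 6.1 Utility that depends on several expectations

Let $f:\Omega\to\mathbb R^k$ and $\varphi(\mu)=\sum_\omega\mu(\omega)f(\omega)$. Say that $f$ is in *general position* if any $k+1$ distinct states have affinely independent images. The leading example is a real-valued state with $f(\omega)=(\omega,\omega^2,\dots,\omega^k)$, for which $\varphi$ lists the first $k$ moments.

The next theorem allows any number of expectations. Unlike Milchtaich's result for $k=1$, it assumes analyticity.

**Theorem 3** Let $u=g\circ\varphi$, where $f$ is in general position and $g$ is real analytic in a neighborhood of $\operatorname{im}\varphi$. If $|\Omega|\ge2k$, then $u$ is immune if and only if $g$ is concave or convex on $\operatorname{im}\varphi$. For every $k\ge2$, this equivalence can fail when $|\Omega|=2k-1$.

*Proof.* The function $u$ is smooth. It is concave or convex exactly when $g$ has the same property on $\operatorname{im}\varphi$. Let $u$ be immune, and let $B\ne\Omega$ be a cell of a partition as in Theorem 2. As above, it suffices to show that $g$ is affine on $P=\varphi(\Delta(B))$.

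Let $\tau_y(p)=g(y)+\nabla g(y)\cdot(p-y)$ be the tangent function at $y$. Differentiation gives $D_ju(\mu)=\tau_{\varphi(\mu)}(f(j))$. By (8) and continuity, there are constants $c_j$ such that

$$\tau_y(f(j))=c_j,\qquad y\in P,\ j\notin B. \tag{9}$$

*Case 1: at least $k$ states lie outside $B$.* Choose $k$ of them. Their images span a hyperplane $\{\ell=0\}$, where $\ell$ is affine. By general position, $\ell(f(i))\ne0$ for $i\in B$. Let $a$ be an affine function with $a(f(j))=c_j$ for the chosen states.

By (9), for each $y\in P$ the affine function $\tau_y-a$ vanishes on the hyperplane, so it equals $\alpha(y)\ell$ for some number $\alpha(y)$. That is,

$$(g-a)(y)=\alpha(y)\,\ell(y),\qquad\nabla(g-a)(y)=\alpha(y)\,\nabla\ell.$$

The second equation shows that $\alpha$ is continuous. At any $y\in P$ with $\ell(y)\ne0$, the two equations show that $(g-a)/\ell$ has value $\alpha(y)$ and gradient zero. So $\alpha$ is constant on each of the convex sets $P\cap\{\ell>0\}$ and $P\cap\{\ell<0\}$. Their union is dense in the connected set $P$, so $\alpha$ is constant on $P$. Hence $g=a+\alpha\ell$ is affine there.

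*Case 2: fewer than $k$ states lie outside $B$.* Then $|B|\ge k+1$, so $P$ has nonempty interior in $\mathbb R^k$. Fix $j\notin B$. By analyticity, (9) extends to all $y\in\operatorname{im}\varphi$. For such $y$, put

$$\gamma(t)=g\big(f(j)+t(y-f(j))\big)-c_j,\qquad0\le t\le1.$$

Equation (9) reads $\gamma(t)=t\gamma'(t)$. So $\gamma(0)=0$ and $\gamma(t)/t$ is constant, which gives $\gamma(1)=\gamma'(0)$. Thus $g(y)=c_j+\nabla g(f(j))\cdot(y-f(j))$, and $g$ is affine.

*Sharpness.* Let $k\ge2$, $\Omega=\{1,\dots,2k-1\}$ and $f(\omega)=(\omega,\dots,\omega^k)$. Put $B=\{1,\dots,k\}$, $C=\Omega\setminus B$ and $p(\omega)=\prod_{r\in C}(r-\omega)$. Define a linear map $L:\mathbb R^\Omega\to\mathbb R^3$ by

$$L\delta_\omega=\Big((k-\omega)\,p(\omega),\ \ (\omega-1)\,p(\omega),\ \ \prod_{r\in B}(\omega-r)\Big).$$

These vectors are nonnegative and nonzero. Their coordinates are polynomials of degree $k$ in $\omega$, so $L\mu$ is an affine function of $\varphi(\mu)$. The map $L$ sends $X_B$ onto $\mathbb R_+^2\times\{0\}$ and sends $X_C$ onto $\{(0,0)\}\times\mathbb R_+$.

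Let $U$ be the three-state cubic of Proposition A1 for the partition $\mathcal Q=\{\{1,2\},\{3\}\}$, extended as in Section 4, and let $u=U\circ L$. The extension $U(x)$ is a rational function whose denominator is a power of $|x|$. Since $|L\mu|>0$ on $\Delta(\Omega)$, the function $u$ has the form required in the theorem.

The function $u$ is concave on $\Delta(B)$ and on $\Delta(C)$, and $u-u^{\{B,C\}}=(U-U^{\mathcal Q})\circ L$ is convex. So $u$ is immune. It is neither concave nor convex, because $U$ is neither and $L$ maps $X_\Omega$ onto $\mathbb R^3_+$. ■

For example, suppose that the IB's utility is an analytic function of the mean and variance of a real-valued state with at least four possible values. Then free information is profitable at some prior if and only if the utility is neither concave nor convex in the posterior. With three values, this can fail.

# 7 A variation: an interval of states

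Case 1 of the last proof uses only continuous differentiability. If the state ranges over an interval, Case 2 can be avoided altogether.

Let the state lie in $[0,1]$, and let $u(\mu)=g(\varphi(\mu))$, where $\varphi$ lists the first $k$ moments. Consider priors with finite support. Each gives an instance of the model in Section 2, with the support as the set of states. Let $M$ be the convex set of their moment vectors.

**Proposition 3** Let $g$ be continuously differentiable in a neighborhood of $M$. There is no gain from free information at any finitely supported prior if and only if $g$ is concave or convex on $M$.

*Proof.* Sufficiency is as before. Suppose that there is no gain. Theorem 2 applies to every finite set of states, so $\sim$ is an equivalence relation on $[0,1]$. Its classes are closed, because a pointwise limit of concave functions is concave. If there is only one class, then $u$ is concave on $\Delta(F)$ for every finite $F$.

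Otherwise, the complement of each class is nonempty and relatively open, hence infinite. Given a finite set $F$, enlarge it by adding, for each class that meets $F$, $k$ points outside that class. Case 1 in the proof of Theorem 3, applied to the enlarged set, shows that $u$ is linear on $\Delta(B\cap F)$ for each such class $B$. By condition II of Theorem 2 for $F$, the function $u$ is convex on $\Delta(F)$.

Any two finitely supported beliefs lie in a common $\Delta(F)$. So $g$ is concave on $M$ in the first case and convex in the second. ■

# Appendix A Every partition occurs

**Proposition A1** For every partition $\mathcal P$ of $\Omega$, the cubic polynomial

$$u(\mu)=-\sum_{B\in\mathcal P}\Big[\big(2-\mu(B)\big)\sum_{\omega\in B}\mu(\omega)^2+7\mu(B)\big(1-\mu(B)\big)\Big]$$

satisfies conditions I and II of Theorem 2 for $\mathcal P$ and for no other partition. In particular, it is neither concave nor convex unless $\mathcal P$ has one cell or consists of singletons.

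*Proof.* On $\Delta(B)$, $u(\mu)=-\|\mu\|^2$, where $\|\cdot\|$ is the Euclidean norm. This function is strictly concave, so I holds.

Write $\mu_B$ for the vector of coordinates of $\mu$ in $B$. Then $u(\mu)-u^{\mathcal P}(\mu)=\sum_BF(\mu_B)$, where

$$F(x)=(1-s)^2q(x)-7s(1-s),\qquad s=|x|\le1,\quad q(x)=\|x\|^2/s,\quad q(0)=0.$$

The function $F$ is continuous. At a point with $s>0$, differentiate in a direction $\xi$ whose coordinates sum to $\beta$. With $y=x/s$ and $\eta=\xi-\beta y$,

$$q'=2y\cdot\eta+\|y\|^2\beta,\qquad q''=2\|\eta\|^2/s.$$

Put $\rho=(1-s)\|\eta\|$. Since $\|y\|\le1$ and $s\le1$,

$$\begin{aligned}F''&=2\beta^2q-4(1-s)\beta q'+(1-s)^2q''+14\beta^2\\&\ge-8\rho|\beta|-4\beta^2+2\rho^2+14\beta^2=2(\rho-2|\beta|)^2+2\beta^2.\end{aligned}$$

So II holds.

On an edge joining two different cells, $u^{\mathcal P}$ is linear, and the last bound shows that $u$ is strictly convex. Any partition satisfying I and II makes $u$ concave on the edges within its cells and convex on all other edges. It must therefore be $\mathcal P$. ■

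# Appendix B The role of regularity

None of the three requirements in the definition of regularity can be dropped from Theorem 2.

Modify Example 1 to

$$u(\mu)=\psi\big(\mu(\text{dry})\big)-\min\{\mu(\text{oil}),\mu(\text{gas})\},$$

with $\psi$ continuous and strictly concave. The signal described there shows that $v=\min\{\mu(\text{oil}),\mu(\text{gas})\}$, so $u$ is immune. However, condition *b* fails. Strict concavity on the oil–dry and dry–gas edges would put all three states in one cell, and $u$ is not concave on the oil–gas edge.

For $\psi(p)=p(1-p)$, the function $u$ is Lipschitz, and only the equality in (6) fails. For $\psi(p)=\sqrt{p(1-p)}$, both suprema are $+\infty$ on each of the three edges, and only finiteness fails.

For upper semicontinuity, take two states, so that (6) is vacuous. Let $u(\mu)=-\mu(\omega_1)\mu(\omega_2)$ in the interior and $u=-1$ at the vertices. Then $v=\mu(\omega_1)\mu(\omega_2)$ is concave, but neither partition satisfies *b*.

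Finally, continuity alone imposes no restriction on the family of maximal pools in Theorem 1.

**Proposition B1** Let $\mathcal K$ be a family of nonempty sets that covers $\Omega$, with no member contained in another. There is a continuous immune utility function whose maximal pools are the members of $\mathcal K$ and which is strictly concave on $\Delta(S)$ for every $S\in\mathcal K$.

*Proof.* Let $q(\mu)=-\|\mu\|^2$, and define $q^{\mathcal K}$ as in (2). This function is concave, and it equals $q$ on $X_S$ for $S\in\mathcal K$. It is upper semicontinuous by compactness. Together with (3), this shows that it is continuous.

Let

$$h(x)=\sum_T\min_{\omega\in T}x(\omega),$$

where $T$ runs over the sets contained in no member of $\mathcal K$. The function $h$ is continuous, nonnegative and concave, and it vanishes exactly on $\bigcup_{S\in\mathcal K}X_S$.

Put $u=q^{\mathcal K}-h$. Then $u=q$ on each of these cones, so $u^{\mathcal K}=q^{\mathcal K}$ and $u-u^{\mathcal K}=-h$ is convex. By Lemma 2, $u$ is immune and $v=h$. The maximal pools are therefore the members of $\mathcal K$. ■

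# References

Alkoby, S., Sarne, D., and Milchtaich, I. (2017). Strategic signaling and free information disclosure in auctions. *Proceedings of the 31st AAAI Conference on Artificial Intelligence*.

Aumann, R. J., and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.

Dworczak, P., and Martini, G. (2019). The simple economics of optimal persuasion. *Journal of Political Economy* 127, 1993–2048.

Gale, D., Klee, V., and Rockafellar, R. T. (1968). Convex functions on convex polytopes. *Proceedings of the American Mathematical Society* 19, 867–873.

Kamenica, E., and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101, 2590–2615.

Khajavirad, A., and Sahinidis, N. V. (2013). Convex envelopes generated from finitely many compact convex sets. *Mathematical Programming* 137, 371–408.

Lee (2026). Cited as described in Milchtaich (2026, Section 3).

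Milchtaich, I. (2026). Freemium model for information provision. arXiv:2609.01468, version of November 2026.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
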